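\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\AL}{\texttt{average-link}}
\newcommand{\SL}{\texttt{single-linkage}}
\newcommand{\CL}{\texttt{complete-linkage}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\avg}{\mathtt{avg}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\diam}{\mathtt{diam}}
\newcommand{\maxdiam}{\texttt{max-diam}}
\newcommand{\sepav}{\mathtt{sep_{av}}}
\newcommand{\sepmin}{\mathtt{sep_{min}}}
\newcommand{\cs}{\texttt{cs-ratio}_{\mathtt{DM}}}
\newcommand{\OPTCS}{\mathrm{OPT}_{\mathtt{CS}}(k)}
\newcommand{\OPTSEP}{\mathrm{OPT}_{\mathtt{SEP}}(k)}
\newcommand{\OPTAV}{\mathrm{OPT}_{\mathtt{AV}}(k)}

\title{Tight bounds on the cohesion and separability of average-link}
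\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average-link is a standard method for hierarchical clustering. Laber and Batista (2024) proved that, for $n$ points in a metric space, the largest diameter in its $k$-clustering is at most $O(\log n)$ times the smallest average distance between two of its clusters. Their guarantees for separability and for cohesion inherit this logarithm, and none of the three bounds matches the known lower bounds. We close the three gaps. Let $\lambda=\ln n/\ln\ln n$ and $2\le k\le n/2$. We show that the worst-case value of the above ratio is $(2+o(1))\lambda$. The approximation factor of average-link for this ratio is $\Theta(\lambda)$, and it equals $(6+o(1))\lambda$ when $k\ge\ln n$. Its approximation factor for the average separation between clusters is $(1+o(1))\max\{k/4,\,2(1-1/k)\lambda\}$. Lastly, its maximum diameter is, in the worst case, $\Theta(k\min\{k,\lambda\})$ times the optimal average diameter.
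\end{abstract}

\section{Introduction}

A good clustering has two qualities: its groups are compact, and they lie far from one another. A hierarchical clustering offers one clustering for every possible number $k$ of groups. Agglomerative methods compute it from the bottom up, by repeatedly joining the two closest groups. When closeness is measured by the mean distance between the points of the two groups, the resulting method is \AL.

Much of the theory of \AL{} concerns objectives that assign one value to the whole hierarchy \cite{D16,CKMM19,MW23,CCN19}. Laber and Batista \cite{LB24} asked instead how compact and how well separated each individual $k$-clustering is. Their central estimate says that the diameter of any cluster is at most $2H_n$ times the average distance between any two clusters, where $H_n$ is the $n$th harmonic number. They derived their approximation guarantees from it.

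Their lower bound for this estimate has order $\log n/\log\log n$, so the true dependence on $n$ remained open for each of these guarantees. For the maximum diameter there was also a polynomial gap in $k$. This paper settles these questions.

\subsection{Our results}

Let $(\X,\dist)$ be a metric space with $n$ points. For nonempty sets $A,B\subseteq\X$, not necessarily disjoint, define
\[
\avg(A,B):=\frac{1}{|A||B|}\sum_{a\in A}\sum_{b\in B}\dist(a,b)
\quad\text{and}\quad
\diam(A):=\max_{a,a'\in A}\dist(a,a').
\]
We use the criteria of \cite{LB24}. For a $k$-clustering $\C=(C_1,\dots,C_k)$, that is, a partition of $\X$ into $k$ nonempty sets, they are
\begin{align*}
\sepmin(\C)&:=\min_{i<j}\avg(C_i,C_j), &
\sepav(\C)&:=\binom k2^{-1}\sum_{i<j}\avg(C_i,C_j),\\
\maxdiam(\C)&:=\max_i\diam(C_i), &
\cs(\C)&:=\frac{\maxdiam(\C)}{\sepmin(\C)}.
\end{align*}
Over all $k$-clusterings, let $\OPTCS$ be the minimum of $\cs$, let $\OPTSEP$ be the maximum of $\sepav$, and let $\OPTAV$ be the minimum of $\frac1k\sum_i\diam(C_i)$. We write $\A^k$ for the $k$-clustering of \AL, and
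\[
\lambda:=\frac{\ln n}{\ln\ln n}.
\]

Table~\ref{tab:results} lists the results. Our upper bounds hold for $2\le k<n$ and our lower bounds for $2\le k\le n/2$, however ties are broken. Each $o(1)$ tends to $0$ as $n\to\infty$, uniformly in $k$.

\begin{table}[ht]
\centering\small
\caption{Worst-case behaviour of \AL. Each entry of the last column is both an upper and a lower bound.}
\label{tab:results}
\medskip
\begin{tabular}{lll}
\toprule
Quantity & Upper bound in \cite{LB24} & This paper\\
\midrule
$\cs(\A^k)$ & $2H_n$ & $(2+o(1))\lambda$\\
$\cs(\A^k)/\OPTCS$ & $6H_n$ & $\Theta(\lambda)$; \ $(6+o(1))\lambda$ if $k\ge\ln n$\\
$\OPTSEP/\sepav(\A^k)$ & $k+2H_n$ & $(1+o(1))\max\{\frac k4,\,2(1-\frac1k)\lambda\}$\\
$\maxdiam(\A^k)/\OPTAV$ & $k^{\log_23}\min\{k,1+4\ln n\}$ & $\Theta(k\min\{k,\lambda\})$\\
\bottomrule
\end{tabular}
\end{table}

Our main result, in Section~\ref{sec:cs}, consists of the first two rows. The analysis in \cite{LB24} uses the fact that merged clusters are close. We also use the fact that clusters which were \emph{not} merged are far apart. It follows that, unless the merge distances increase, a cluster can move by only about one merge distance while its size grows by a factor of almost $\ln n$. This saves a factor $\ln\ln n$, and new instances show that the resulting constants $2$ and $6$ are optimal.

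In Section~\ref{sec:sep} we turn to separability. The two sources of loss, one depending on $k$ and the other on $n$, combine as a maximum rather than as a sum, and we find the leading constant of each.

In Section~\ref{sec:coh} we determine the order of the maximum diameter as a function of both $k$ and $n$. For \SL{} the corresponding factor is $\Theta(k^2)$ \cite{AGRSW24,DL24}. Hence \AL{} has the asymptotically better guarantee exactly when $k/\lambda\to\infty$. The separation in \cite{LB24} required $k$ of order $\log^{2.41}n$.

\subsection{Related work}

\noindent\textbf{Average-link.}
The closest work is \cite{LB24}, and we know of no later improvement of its bounds. The middle column of Table~\ref{tab:results} comes from its Theorems 3.4, 4.2 and 5.3. That paper also gives lower bounds of $\Omega(\lambda)$ for the first three rows when $k=2$, and of $\Omega(k)$ for the last two rows. We reuse several of its ideas and point them out where they occur. Earlier, Dasgupta and Laber \cite{DL24} bounded the mean distance inside each cluster of $\A^k$ by $k^{\log_23}\OPTAV$. Guarantees for variants of Dasgupta's objective \cite{D16} appear in \cite{CKMM19,MW23,CCN19}.

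\medskip
\noindent\textbf{Other linkage methods.}
Dasgupta and Long \cite{DL05} and Arutyunova et al.\ \cite{AGRSW24} compare \SL{} and \CL{} with the optimal maximum diameter. In that comparison the first method has factor $\Theta(k)$ and the second has factor $\Omega(k)$. The benchmark $\OPTAV$ comes from \cite{DL24}, which proves an upper bound of $k^{\log_23}$ for \CL{} and a lower bound of $\Omega(k^2)$ for \SL.

\section{Preliminaries}

The method starts from the clustering $\A^n$ into singletons. For $i=n,\dots,2$, it obtains $\A^{i-1}$ from $\A^i$ by merging two distinct clusters $A,B$ that minimize $\avg(A,B)$. The \emph{height} of this merge is
\[
h_i:=\avg(A,B)=\sepmin(\A^i).
\]
We write $h(X)$ for the height of the merge that creates the cluster $X$, with $h(X)=0$ for singletons. We identify a point $x$ with $\{x\}$. Averaging the triangle inequality over $A\times B\times C$ gives, as in \cite[Proposition 2.1]{LB24},
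\begin{equation}\label{eq:tri}
\avg(A,C)\le\avg(A,B)+\avg(B,C)
\end{equation}
for all nonempty sets $A,B,C$.

Items (a) and (b) below express the classical reducibility of \AL{} (see \cite{M83}). Item (c) is a form of \cite[Theorem 3.1]{LB24}.

\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item[(a)] If $U$ and $V$ are disjoint nonempty unions of clusters of $\A^i$, then $\avg(U,V)\ge h_i$.
\item[(b)] $h_n\le h_{n-1}\le\dots\le h_2$. In particular, $h(X)\le h_{k+1}\le\sepmin(\A^k)$ for all $X\in\A^k$.
\item[(c)] $\avg(X,X)\le h(X)$ for every cluster $X$ of the hierarchy.
\end{enumerate}
\end{proposition}
\begin{proof}
In (a), $\avg(U,V)$ is a convex combination of average distances between distinct clusters of $\A^i$. Applying (a) to two clusters of $\A^{i-1}$ gives (b). If $X$ is created from $A$ and $B$, then $\avg(X,X)$ is a convex combination of $\avg(A,A)$, $\avg(B,B)$ and $\avg(A,B)=h(X)$. So (c) follows from (b) by induction.
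\end{proof}

Our instances place several points at one location. To obtain a proper metric, add $\epsilon>0$ to every distance between distinct points. This does not change the possible executions, and it changes each criterion by an amount that vanishes with $\epsilon$. A \emph{remote location} is a location at distance $D$ from all other locations, where $D$ is a sufficiently large number.

\section{Cohesion versus separability}\label{sec:cs}

This section determines the worst case of \AL{} for $\cs$. Both the upper bound and the main instance are used again in the later sections.

\subsection{The upper bound}

Define the nondecreasing function
\[
\rho(n):=\min_{R\ge2}\Big(R+\frac{\ln n}{\ln R}\Big).
\]
The choice $R=\ln n/(\ln\ln n)^2$ shows that $\rho(n)\le(1+o(1))\lambda$.

As in \cite[Lemma 3.2]{LB24}, we follow the successive clusters that contain a point $x$. Rather than paying for each merge separately, we split the sequence into phases in which the size grows by a factor $R$. A phase costs one merge height, plus a term proportional to the increase of the heights during the phase. These extra terms telescope.

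\begin{lemma}\label{lem:radius}
If $X$ is a cluster built by \AL{} and $x\in X$, then $\avg(x,X)\le\rho(|X|)\,h(X)$.
\end{lemma}
\begin{proof}
Assume $|X|\ge2$ and fix $R\ge2$. Let $\{x\}=X_0\subset X_1\subset\dots\subset X_m=X$ be the successive clusters that contain $x$. Put $S_j:=X_j\setminus X_{j-1}$ and $e_j:=h(X_j)$. Then $e_j=\avg(X_{j-1},S_j)$ for $j\ge1$, and $0=e_0\le e_1\le\dots\le e_m=h(X)$.

\begin{claim}\label{cl:key}
For $0\le i<j\le m$,
\[
\avg(X_i,S_j)\le e_{i+1}+\frac{|X_{j-1}|}{|X_i|}\,(e_j-e_{i+1}).
\]
\end{claim}
\noindent\emph{Proof of the claim.}
For $j=i+1$ equality holds. Otherwise $U:=X_{j-1}\setminus X_i$ is nonempty. Just before $X_i$ is merged with $S_{i+1}$, the sets $U$ and $S_j$ are disjoint unions of current clusters. Hence $\avg(U,S_j)\ge e_{i+1}$ by Proposition~\ref{prop:basic}(a). With $p:=|X_i|/|X_{j-1}|$ we get
\[
e_j=p\,\avg(X_i,S_j)+(1-p)\,\avg(U,S_j)\ge p\,\avg(X_i,S_j)+(1-p)\,e_{i+1},
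\]
which rearranges to the claim. $\square$

\medskip
Set $i_0:=0$. As long as $i_b<m$, let $i_{b+1}$ be the least $j$ with $|X_j|>R|X_{i_b}|$, or $m$ if there is no such $j$. Let $q$ be the index with $i_q=m$. Each of the first $q-1$ phases multiplies the size by more than $R$, so $q-1\le\ln|X|/\ln R$.

Consider one phase, and write $i=i_b$ and $i'=i_{b+1}$. For $i<j\le i'$ we have $|X_{j-1}|\le R|X_i|$, so Claim~\ref{cl:key} gives
\begin{align*}
\avg(X_i,S_j)\le e_{i+1}+R(e_{i'}-e_{i+1})&=e_{i'}+(R-1)(e_{i'}-e_{i+1})\\
&\le h(X)+(R-1)(e_{i'}-e_i).
\end{align*}
By Proposition~\ref{prop:basic}(c), the last expression also bounds $\avg(X_i,X_i)$. Since $X_i,S_{i+1},\dots,S_{i'}$ partition $X_{i'}$, it bounds $\avg(X_i,X_{i'})$ as well. Adding over the phases with \eqref{eq:tri},
\[
\avg(x,X)\le\sum_{b=0}^{q-1}\avg(X_{i_b},X_{i_{b+1}})\le(q+R-1)\,h(X)\le\Big(R+\frac{\ln|X|}{\ln R}\Big)h(X).\qedhere
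\]
\end{proof}

\begin{theorem}\label{thm:diam-height}
Every cluster $X$ built by \AL{} satisfies $\diam(X)\le2\rho(|X|)\,h(X)$.
\end{theorem}
\begin{proof}
For $x,y\in X$ we have $\dist(x,y)\le\avg(x,X)+\avg(X,y)$. Apply Lemma~\ref{lem:radius} to both terms.
\end{proof}

We can now state the main upper bound. The step from its first inequality to its second is that of \cite[Theorem 3.4]{LB24}.

\begin{theorem}\label{thm:cs}
For $2\le k<n$,
\[
\cs(\A^k)\le2\rho(n)\le(2+o(1))\lambda
\quad\text{and}\quad
\frac{\cs(\A^k)}{\OPTCS}\le6\rho(n)\le(6+o(1))\lambda .
\]
\end{theorem}
\begin{proof}
The first bound follows from Theorem~\ref{thm:diam-height} and Proposition~\ref{prop:basic}(b). It implies the second if $\OPTCS\ge1/3$.

Otherwise, let $\C$ be an optimal clustering and $\Delta:=\maxdiam(\C)$. Points $x\in C$ and $y\in C'$ in different clusters of $\C$ satisfy $\dist(x,y)\ge\avg(C,C')-2\Delta>\Delta$. So, while the current clustering strictly refines $\C$, the next merge takes place inside a cluster of $\C$. Thus $\A^k=\C$.
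\end{proof}

\subsection{Matching instances}\label{sec:instances}

The lower bound of \cite{LB24} places groups of rapidly growing sizes along a line. We adapt that construction so that the gaps between groups are almost equal, and we join several such lines at a heavy center.

Let $t,d\ge1$, $R\ge8t$ and $N\ge2dR^t$ be integers. The \emph{spider} with these parameters lies in a tree with a center $z$ and $d$ legs. Each leg is a path $v_0,v_1,\dots,v_t=z$ in which the edge $v_{i-1}v_i$ has length $\ell_i:=1+4i/R$. On each leg we put $R^i$ points at $v_i$, for $0\le i<t$, and we call the point at $v_0$ the \emph{tip} of the leg. We put further points at $z$ until there are $N$ in total. Distances are measured in the tree. Let
\[
\theta:=1+9t/R,
\]
so that the length of a leg is between $t$ and $t\theta$. The next lemma is proved in Appendix~\ref{app:spider}.

\begin{lemma}\label{lem:spider}
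Let $X$ be the set of points of a spider. At least $(1-1/R)N$ of them lie at $z$, and $\avg(X,z)\le2/R$. In every execution of \AL{} on $X$, all merges have height less than $\theta$.
\end{lemma}

Unless stated otherwise, we use
\begin{equation}\label{eq:param}
R=\lfloor\ln n\rfloor\quad\text{and}\quad t=\lfloor\lambda\rfloor-2 .
\end{equation}
Then $t=(1-o(1))\lambda$, $\theta=1+o(1)$ and $R^t\le n/\ln^2n$. Hence, for large $n$, any $d\le\ln n$ and any $N\ge n/2$ are admissible.

\begin{theorem}\label{thm:cs-lower}
For $2\le k\le n/2$ there is an instance with $n$ points in which
\[
\cs(\A^k)\ge(2-o(1))\lambda\quad\text{and}\quad\OPTCS\le2+o(1).
\]
For $\ln n\le k\le n/2$ there is one in which the first inequality holds and $\OPTCS\le\frac13+o(1)$.
\end{theorem}
\begin{proof}
Take a spider $X$ with $d=2$ and $N=n-k+1$. Attach a point $w$ to $z$ by an edge of length $\theta$, and add $k-2$ remote locations with one point each. By Lemma~\ref{lem:spider}, $\A^k$ consists of $X$ and $k-1$ singletons. We have $\diam(X)\ge2t$ and $\sepmin(\A^k)\le\avg(w,X)\le\theta+2/R$, which proves the first inequality.

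Now let $x$ be a tip, and consider the clustering formed by $\{x\}$, the set $(X\cup\{w\})\setminus\{x\}$ and the remote points. Its maximum diameter is at most $2t\theta$ and its $\sepmin$ is at least $(1-1/R)t$. Thus $\OPTCS\le2+o(1)$.

The instance for $k\ge\ln n$ is given in Appendix~\ref{app:six}.
\end{proof}

\section{The average separation}\label{sec:sep}

We now compare $\sepav(\A^k)$ with $\OPTSEP$. We start, as in \cite[Theorem 4.2]{LB24}, by drawing one point from each optimal cluster and routing distances through third clusters of $\A^k$. Besides Lemma~\ref{lem:radius}, two observations make this argument sharp. First, in at least one optimal cluster the points are, on average, close to their own clusters of $\A^k$. Second, only the part of a distance that exceeds $\sepmin(\A^k)$ has to be routed.

\begin{theorem}\label{thm:sep}
For $2\le k<n$,
\[
\OPTSEP\le\max\Big\{\frac{k+6}{4},\;2\Big(1-\frac1k\Big)\rho(n)+3\Big\}\cdot\sepav(\A^k).
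\]
\end{theorem}
\begin{proof}
Let $s:=\sepmin(\A^k)$. For a point $x$, let $A(x)$ be its cluster in $\A^k$ and put $r(x):=\avg(x,A(x))$. Lemma~\ref{lem:radius} gives $r(x)\le\rho(n)s$. By Proposition~\ref{prop:basic}, the mean of $r$ over $\X$ is $\sum_{A\in\A^k}\frac{|A|}{n}\avg(A,A)\le s$.

Let $(C_1,\dots,C_k)$ attain $\OPTSEP$, and draw $u_i\in C_i$ uniformly and independently. The mean of $r$ over some $C_i$ is at most $s$, so
\begin{equation}\label{eq:r}
\sum_{i=1}^kE[r(u_i)]\le\big((k-1)\rho(n)+1\big)s .
\end{equation}
For $A\in\A^k$, let $w_A$ be the number of points $u_i$ in $A$. By \eqref{eq:tri},
\begin{equation}\label{eq:split}
\sum_{i<j}\dist(u_i,u_j)\le(k-1)\sum_{i=1}^kr(u_i)+F,
\qquad F:=\sum_{\{A,B\}}w_Aw_B\,\avg(A,B),
\end{equation}
where the last sum runs over unordered pairs of distinct clusters of $\A^k$. We show that
\begin{equation}\label{eq:F}
F\le\binom k2\Big(2s+\frac{k+6}{4}\big(\sepav(\A^k)-s\big)\Big).
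\end{equation}

For $k=2$ this holds because $F\le s$. For $k\ge3$, put $\xi(A,B):=\avg(A,B)-s\ge0$. Averaging \eqref{eq:tri} over the choice of a third cluster gives
\[
\avg(A,B)\le2s+\frac1{k-2}\sum_{S\in\A^k\setminus\{A,B\}}\big(\xi(A,S)+\xi(S,B)\big).
\]
Substitute this into $F$. The terms $2s$ contribute at most $2s\binom k2$. The coefficient of $\xi(U,V)$ is
\[
\frac{(w_U+w_V)(k-w_U-w_V)}{k-2}\le\frac{k^2}{4(k-2)}\le\frac{k+6}{4}.
\]
Since the values $\xi(U,V)$ add up to $\binom k2(\sepav(\A^k)-s)$, inequality \eqref{eq:F} follows.

The left side of \eqref{eq:split} has expectation $\binom k2\OPTSEP$. Thus \eqref{eq:r}--\eqref{eq:F} give
\[
\OPTSEP\le\Big(2\Big(1-\frac1k\Big)\rho(n)+3\Big)s+\frac{k+6}{4}\big(\sepav(\A^k)-s\big).
\]
The numbers $s$ and $\sepav(\A^k)-s$ are nonnegative and their sum is $\sepav(\A^k)$, which completes the proof.
\end{proof}

Both leading constants are optimal.

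\begin{theorem}\label{thm:sep-lower}
For $2\le k\le n/2$ there is an instance with $n$ points in which
\[
\OPTSEP\ge(1-o(1))\max\Big\{\frac k4,\;2\Big(1-\frac1k\Big)\lambda\Big\}\cdot\sepav(\A^k).
\]
\end{theorem}
\begin{proof}
For the first term we vary the instance $\mathcal I^{sep}_k$ of \cite{LB24}. Put $\lfloor k/2\rfloor$ points at one remote location. Distribute the other points over $k-1$ locations at pairwise distance $1$, leaving none empty. The clusters of $\A^k$ are the $k$ locations, so
\[
\binom k2\sepav(\A^k)=(k-1)D+\binom{k-1}2 .
\]
If instead we make the remote points singletons and split the rest into $\lceil k/2\rceil$ clusters, we get $\binom k2\OPTSEP\ge\lfloor k^2/4\rfloor D$. As $D\to\infty$, the quotient of the two right sides tends to $\lfloor k^2/4\rfloor/(k-1)\ge(k+1)/4$.

For large $n$ the first term is the larger one when $k>\ln n$, so for the second term we may assume $k\le\ln n$. Take a spider $X$ with $d=k-1$ and $N=n-k+1$. Add $k-1$ points, joined to $z$ and to one another by edges of length $\theta$, and use shortest-path distances. By Lemma~\ref{lem:spider}, $\A^k$ consists of $X$ and $k-1$ singletons, and $\sepav(\A^k)\le\theta+2/R=1+o(1)$. The clustering formed by the $k-1$ tips and one cluster with all other points shows that
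\[
\OPTSEP\ge\binom k2^{-1}\left[\binom{k-1}2\,2t+(k-1)\Big(1-\frac1R\Big)t\right]\ge2\Big(1-\frac1k\Big)\Big(1-\frac1R\Big)t.\qedhere
\]
\end{proof}

\section{On the maximum diameter of average-link}\label{sec:coh}

Here we show that the worst case of $\maxdiam(\A^k)/\OPTAV$ has order $k\min\{k,\lambda\}$. Theorem~\ref{thm:diam-height} supplies the dependence on $n$. To apply it we need a bound on the merge heights. The bound used in \cite{LB24}, which comes from \cite{DL24}, is $k^{\log_23}\OPTAV$, and it is too weak for a tight result.

Like \cite{DL24}, we group the clusters of a target clustering into larger sets. We measure such a set $Y$ by its largest mean distance rather than by its diameter. For probability distributions $\mu,\nu$ on $\X$, let $\avg(\mu,\nu):=\sum_{x,y}\mu(x)\nu(y)\dist(x,y)$, and define
\[
M(Y):=\max\{\avg(\mu,\mu)\;:\;\mu\text{ is a probability distribution on }Y\}.
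\]
The uniform distribution on two farthest points gives the first of the inequalities
\begin{equation}\label{eq:M}
\diam(Y)/2\le M(Y)\le\diam(Y),
\end{equation}
and the second is immediate. This quantity goes back to Bj\"orck \cite{B56}. Its version for signed measures has been studied, also for certain unions of spaces, by Nickolas and Wolf \cite{NW08}.

The next two propositions, proved in Appendix~\ref{app:glue}, describe situations in which $M$ is subadditive or nearly so.

\begin{proposition}\label{prop:two}
Let $Y,Y'$ be disjoint sets, let $\nu,\nu'$ be distributions on $Y,Y'$, and let $0\le a\le b$. Suppose that $\avg(\nu,\nu)\ge a$, that $\avg(\nu',\nu')\ge a$, and that
\[
\dist(y,y')\le\avg(y,\nu)+b+\avg(\nu',y')\quad\text{for all }y\in Y,\ y'\in Y'.
\]
Then $M(Y\cup Y')\le M(Y)+M(Y')+(b-a)/2$.
\end{proposition}

\begin{proposition}\label{prop:star}
Let $Y_0,\dots,Y_8$ be disjoint sets, and let $\beta_0,\dots,\beta_8$ satisfy $\beta_j\ge M(Y_j)$ and $\beta_j\ge\beta_0$ for all $j$. Suppose that for each $j\ge1$ there are $x_j\in Y_0$ and $y_j\in Y_j$ with $\dist(x_j,y_j)\le2\beta_0$. Then $M(Y_0\cup\dots\cup Y_8)\le\beta_0+\dots+\beta_8$.
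\end{proposition}

The plan is to unite target clusters for as long as $M$ stays proportional to the sum of their diameters. If $h_{k+1}$ were large, many merges would cross the boundary of one of the resulting sets, and one of the two propositions would allow a further union.

\begin{lemma}\label{lem:height}
There is an absolute constant $c\ge1$ such that $h_{k+1}\le c\,k\,\OPTAV$ for all $k<n$.
\end{lemma}
\begin{proof}
For integers $m\ge1$ define
\[
\kappa(m):=\prod_{0\le j<\lfloor\log_2m\rfloor}\big(1+10\cdot2^{-j/2}\big).
\]
This function is nondecreasing and bounded, with $\kappa(1)=1$ and
\begin{equation}\label{eq:kappa}
\kappa(2m)\ge(1+10/\sqrt m)\,\kappa(m).
\end{equation}
Let $c:=2\sup_m\kappa(m)$, and suppose for a contradiction that $h_{k+1}>c\,k\,\OPTAV$.

Let the target clustering $(T_1,\dots,T_k)$ attain $\OPTAV$. A \emph{block} is a nonempty union $Y$ of target clusters. We write $\phi(Y)$ for their number and $\sigma(Y)$ for the sum of their diameters, and we set $\beta(Y):=\kappa(\phi(Y))\,\sigma(Y)$. The block is \emph{good} if $M(Y)\le\beta(Y)$. Each $T_i$ is good by \eqref{eq:M}, so we can fix a partition $\mathcal Y$ of $\X$ into as few good blocks as possible. Then no union of two or more members of $\mathcal Y$ is good. Moreover,
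\begin{equation}\label{eq:block}
\diam(Y)\le2\beta(Y)\le c\,k\,\OPTAV<h_{k+1}\quad\text{for all }Y\in\mathcal Y.
\end{equation}

For $Y\in\mathcal Y$, let $i(Y)$ be the least $i\ge k+1$ such that $\A^i$ has a cluster contained in $Y$, and let $P_Y\in\A^{i(Y)}$ be such a cluster. Call a cluster of $\A^{k+1}$ \emph{free} if it is disjoint from all the sets $P_Y$. Each $P_Y$ lies inside one cluster of $\A^{k+1}$, so at least $k+1-|\mathcal Y|$ clusters are free.

\begin{claim}\label{cl:free}
Let $i\ge k+1$. If $G\in\A^i$ is contained both in a free cluster and in a block $Y\in\mathcal Y$, then $h_i\le2\beta(Y)$.
\end{claim}
\noindent\emph{Proof of the claim.}
We have $i\ge i(Y)$, so $P_Y$ is a union of clusters of $\A^i$. It is disjoint from $G$. By Proposition~\ref{prop:basic}(a), $h_i\le\avg(G,P_Y)\le\diam(Y)\le2\beta(Y)$. $\square$

\medskip
By Claim~\ref{cl:free} and \eqref{eq:block}, no free cluster is contained in a member of $\mathcal Y$. In each free cluster, select the first merge whose result is not contained in a member of $\mathcal Y$. It joins clusters $G\subseteq Y$ and $G'\subseteq Y'$ for distinct $Y,Y'\in\mathcal Y$, which we name so that $\beta(Y)\le\beta(Y')$. We say that this merge \emph{goes from $Y$ to $Y'$}. By Claim~\ref{cl:free}, its height $\avg(G,G')$ is at most $2\beta(Y)$.

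The number of selected merges exceeds $k-|\mathcal Y|=\sum_{Y\in\mathcal Y}(\phi(Y)-1)$. So there is a block $Y$ from which at least $\phi(Y)$ of them go. Write $\beta:=\beta(Y)$.

\medskip
\noindent\emph{Case 1: these merges go to at least eight different blocks.}
Choose eight such blocks $Y_1,\dots,Y_8$ and let $Y_0:=Y$. For $j\ge1$ we have $\beta(Y_j)\ge\beta$, and some point of $Y_j$ is within $2\beta$ of some point of $Y$. Proposition~\ref{prop:star} and the monotonicity of $\kappa$ give
\[
M(Y_0\cup\dots\cup Y_8)\le\sum_{j=0}^8\beta(Y_j)\le\beta(Y_0\cup\dots\cup Y_8).
\]
So this union is good, a contradiction.

\medskip
\noindent\emph{Case 2: they go to at most seven blocks.}
Then some number $r\ge\phi(Y)/7$ of them go to the same block $Y'$. Let $q:=\lfloor\sqrt r\rfloor\ge1$. Since $r\le q^2+2q\le3q^2$, we have $q\ge\sqrt{\phi(Y)/21}$.

Divide $[0,2\beta]$ into $q$ intervals of equal length. One of them, say $[u,u+2\beta/q]$, contains the heights of at least $r/q\ge q$ of these merges. Take $q$ such merges, the $i$th joining $G_i\subseteq Y$ and $G_i'\subseteq Y'$.

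For $i\ne j$, the clusters $G_i$ and $G_j$ lie in different free clusters, so they are disjoint. Just before the earlier of the two merges, both are unions of current clusters. Hence $\avg(G_i,G_j)\ge u$ by Proposition~\ref{prop:basic}(a), and likewise $\avg(G_i',G_j')\ge u$.

Let $\nu$ be the mean of the uniform distributions on $G_1,\dots,G_q$, and define $\nu'$ in the same way from $G_1',\dots,G_q'$. Both $\avg(\nu,\nu)$ and $\avg(\nu',\nu')$ are at least $a:=(1-1/q)u$. For $y\in Y$ and $y'\in Y'$, average the inequality
\[
\dist(y,y')\le\avg(y,G_i)+\avg(G_i,G_i')+\avg(G_i',y')
\]
over $i$. This gives the last hypothesis of Proposition~\ref{prop:two} with $b:=u+2\beta/q$. As $b-a\le4\beta/q$ and $2\sqrt{21}<10$, we obtain
\[
M(Y\cup Y')\le\beta(Y)+\beta(Y')+\frac{10\beta}{\sqrt{\phi(Y)}} .
\]
Write $\{Y,Y'\}=\{Z,Z'\}$ with $\phi(Z)\le\phi(Z')$. Then $\beta\le\beta(Z)$, $\phi(Y)\ge\phi(Z)$ and $2\phi(Z)\le\phi(Y\cup Y')$. By \eqref{eq:kappa},
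\[
M(Y\cup Y')\le\Big(1+\frac{10}{\sqrt{\phi(Z)}}\Big)\beta(Z)+\beta(Z')
\le\kappa(2\phi(Z))\,\sigma(Z)+\beta(Z')\le\beta(Y\cup Y').
\]
So $Y\cup Y'$ is good, again a contradiction.
\end{proof}

We now combine the lemma with Section~\ref{sec:cs}.

\begin{theorem}\label{thm:coh}
For $2\le k<n$,
\[
\maxdiam(\A^k)\le c\,k\,\min\{k,2\rho(n)\}\cdot\OPTAV .
\]
\end{theorem}
\begin{proof}
Let $X\in\A^k$. Theorem~\ref{thm:diam-height} and Lemma~\ref{lem:height} give $\diam(X)\le2\rho(n)\,c\,k\,\OPTAV$.

For the other bound we use the connectivity argument of \cite[Theorem 5.3]{LB24}. Let $(T_1,\dots,T_k)$ attain $\OPTAV$. Make $T_i$ and $T_j$ adjacent if some point of $T_i$ is within $h_{k+1}$ of some point of $T_j$. Each merge inside $X$ joins two clusters whose closest points are within $h_{k+1}$. By induction on the merges, the target clusters that meet $X$ lie in one connected component. Following a simple path in this component gives
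\[
\diam(X)\le(k-1)h_{k+1}+\sum_{i=1}^k\diam(T_i)\le c\,k^2\,\OPTAV.\qedhere
\]
\end{proof}

Our final theorem shows that this has the right order for $3\le k\le n/2$. For $k=2$ tightness is immediate, since $\maxdiam(\A^k)\ge\OPTAV$ always holds.

\begin{theorem}\label{thm:coh-lower}
For $3\le k\le n/2$ there is an instance with $n$ points in which
\[
\maxdiam(\A^k)\ge(1-o(1))\,k\,\min\{k-2,\lambda\}\cdot\OPTAV .
\]
\end{theorem}
\begin{proof}
Take a spider $X$ with $d=1$, $N=n-k+1$, $R=\lfloor\ln n\rfloor$ and $t=\min\{k,\lfloor\lambda\rfloor\}-2$. As in the instance for \SL{} of \cite[Theorem 3.4]{DL24}, add a set $W$ of $k-1$ equidistant points far from $X$. We take their pairwise distance to be $\theta=1+o(1)$. By Lemma~\ref{lem:spider}, $X\in\A^k$, so $\maxdiam(\A^k)\ge t$.

The $t+1$ locations of $X$ and the set $W$ form at most $k$ clusters, whose diameters add up to $\theta$. Splitting off singletons until there are $k$ clusters does not increase this sum. Hence $\OPTAV\le\theta/k$.
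\end{proof}

\noindent\textbf{Limitations.}
The results concern the worst case, and the gain over $H_n$ is asymptotic. We determine the leading constant in the second row of Table~\ref{tab:results} only for $k\ge\ln n$. We do not determine it in the last row, where our constant $c$ is large.

\appendix

\section{Proofs from Section~\ref{sec:cs}}

\subsection{Proof of Lemma~\ref{lem:spider}}\label{app:spider}

\begin{proof}
Since $R\ge8t$, all edge lengths lie in $(1,3/2]$. On a given leg, let $A_i$ be the set of points at $v_i$, and let $B_i:=A_0\cup\dots\cup A_i$ for $i<t$. The set $A_t$ is common to all legs. As $|B_i|\ge R^i$ and $R\ge8$,
\[
\avg(B_i,v_i)\le\frac32\sum_{j\ge1}jR^{-j}=\frac{3R}{2(R-1)^2}\le\frac2R .
\]
Therefore
\begin{equation}\label{eq:leg}
\ell_i\le\avg(B_{i-1},A_i)\le\ell_i+2/R\qquad(1\le i\le t).
\end{equation}
In particular, $e:=\avg(B_{t-1},z)$ satisfies $1<e<2$.

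The number of points outside $z$ is at most $dR^t/(R-1)\le N/(2(R-1))\le N/R$. So, if $K$ is the union of $A_t$ with the sets $B_{t-1}$ of any number of legs, at most a fraction $1/R$ of $K$ lies outside $z$, and
\begin{equation}\label{eq:center}
\avg(K,z)\le e/R\le2/R .
\end{equation}
Taking $K=X$ proves the first two assertions.

The algorithm begins by merging points that share a location. Suppose that, for some $1\le i<t$, the current clusters are the sets $B_{i-1},A_i,\dots,A_t$ of all legs. We claim that the next $d$ merges create the $d$ sets $B_i$. Indeed, during these merges, any two current clusters other than a pair $(B_{i-1},A_i)$ on one leg are separated by an edge of length at least $\ell_{i+1}$. By \eqref{eq:leg}, such a pair has average distance less than $\ell_{i+1}$, and $\ell_{i+1}<\theta$.

By induction, we reach the clustering formed by $A_t$ and the $d$ sets $B_{t-1}$. Two of the latter have average distance $2e>2$. By \eqref{eq:leg} and \eqref{eq:center}, the average distance from one of them to the cluster at the center is, at this and every later step, at most
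\[
e+2/R\le1+4(t+1)/R\le1+8t/R\le2 .
\]
Hence the legs join the center one by one, at heights at most $1+8t/R<\theta$.
\end{proof}

\subsection{The second instance of Theorem~\ref{thm:cs-lower}}\label{app:six}

We replace each vertex of a spider by a clique, and attach a heavy pendant vertex to each vertex of the clique. The pendant vertices make a well-separated clustering available. They are just too far from the cliques to affect \AL.

\medskip
\noindent\textbf{The instance.}
Let $n$ be large. Take the spider with $d=2$, with $R$ and $t$ as in \eqref{eq:param}, and with $N=4R^t$. Let $\dist_0$ be its tree metric and $w_v$ its number of points at the vertex $v$. Put
\[
g:=\lfloor(\ln\ln n)^{1/3}\rfloor\quad\text{and}\quad\gamma:=2\theta-1+g^{-2},
\]
so that $g\to\infty$ and $1<\gamma=1+o(1)$.

For each of the $2t+1$ vertices $v$ and each $j\in\{1,\dots,g^2\}$, create an \emph{inner} location $(v,j)$ with $w_v$ points. Distinct inner locations $(v,j)$ and $(u,j')$ are at distance $1$ if $u=v$, and at distance $2\dist_0(u,v)>2$ otherwise. These distances satisfy the triangle inequality. To each $(v,j)$ attach an \emph{outer} location by a pendant edge of length $\gamma$, and put a set $Z_{v,j}$ of $g\,w_v$ points there.

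For large $n$, there are $k_0:=(2t+1)g^2<\ln n\le k$ outer locations, and we have used $g^2(1+g)N\le n/2$ points. Distribute the remaining points over $k-k_0$ remote locations, leaving none empty.

\medskip
\noindent\textbf{The optimum.}
Form one cluster from each inner location and its outer location, and one from each remote location. This $k$-clustering has maximum diameter $\gamma$. In each cluster that is not remote, a fraction $g/(g+1)$ of the points is outer. So any two clusters have average distance at least $1+2\gamma g/(g+1)\ge3-o(1)$. Hence $\OPTCS\le\frac13+o(1)$.

\medskip
\noindent\textbf{The execution.}
Let $I_v$ be the set of points at the inner locations $(v,1),\dots,(v,g^2)$, and let $I:=\bigcup_vI_v$. After the merges of height $0$ and $1$, the clusters are the sets $I_v$, the outer sets $Z_{v,j}$ and the remote locations. We have
\[
\avg(Z_{v,j},I_v)=\gamma+1-g^{-2}=2\theta,
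\qquad
\avg(Z_{v,j},I_u)=\gamma+2\dist_0(u,v)>2\theta\quad(u\ne v).
\]
Two outer sets are at distance at least $2\gamma+1>\max\{3,2\theta\}$.

Since $|I_v|=g^2w_v$, the average distance between two disjoint unions of sets $I_v$ is twice the corresponding value in the spider. By Lemma~\ref{lem:spider}, the algorithm therefore builds $I$ through merges of height less than $2\theta$, and no outer set takes part in them. At that moment there are $k+1$ clusters.

Lemma~\ref{lem:spider} and the displayed identities give $\avg(I,Z_{z,j})\le2\theta+4/R<3$ for every $j$. Thus the next merge, which produces $\A^k$, joins $I$ with some outer set $Z$ at height less than $3$. Note that $|Z|\le gN=|I|/g$. Choose $j$ with $Z':=Z_{z,j}\ne Z$. Using $\avg(Z,Z')\le\avg(Z,I)+\avg(I,Z')$, we get
\[
\sepmin(\A^k)\le\avg(I\cup Z,Z')\le\avg(I,Z')+\frac{|Z|}{|I\cup Z|}\avg(Z,I)\le2\theta+\frac4R+\frac3g=2+o(1).
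\]
Since $\diam(I)\ge4t$, it follows that $\cs(\A^k)\ge(2-o(1))\lambda$. \hfill$\square$

\section{Proofs from Section~\ref{sec:coh}}\label{app:glue}

\subsection{Proof of Proposition~\ref{prop:two}}

\begin{proof}
Write $Q(\mu):=\avg(\mu,\mu)$. A distribution on $Y\cup Y'$ has the form $p\mu+p'\mu'$, where $\mu$ and $\mu'$ are distributions on $Y$ and $Y'$, and $p,p'\ge0$ satisfy $p+p'=1$. By the hypotheses,
\begin{align*}
Q(p\mu+p'\mu')&\le p^2Q(\mu)+p'^2Q(\mu')+2pp'\big(\avg(\mu,\nu)+b+\avg(\nu',\mu')\big)\\
&=Q(p\mu+p'\nu)+Q(p\nu'+p'\mu')+2pp'b-p'^2Q(\nu)-p^2Q(\nu')\\
&\le M(Y)+M(Y')+2pp'b-(p^2+p'^2)a .
\end{align*}
Since $p^2+p'^2\ge2pp'$ and $2pp'\le1/2$, the last two terms add up to at most $(b-a)/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:star}}

\begin{proof}
Let $U:=Y_0\cup\dots\cup Y_8$. We define maps $\pi_j:U\to Y_j$, where $\pi_j$ fixes the points of $Y_j$. The map $\pi_0$ sends each $Y_j$ with $j\ge1$ to $x_j$. For $j\ge1$, the map $\pi_j$ sends $U\setminus Y_j$ to $y_j$. For all $u,v\in U$,
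\begin{equation}\label{eq:proj}
\dist(u,v)\le4\beta_0+\sum_{j=0}^8\dist(\pi_j(u),\pi_j(v)).
\end{equation}
This is clear if $u$ and $v$ lie in the same set. If $u\in Y_0$ and $v\in Y_j$ with $j\ge1$, use the path $u,x_j,y_j,v$. If $u\in Y_i$ and $v\in Y_j$ for distinct $i,j\ge1$, use the path $u,y_i,x_i,x_j,y_j,v$.

Draw $u$ and $v$ independently from a distribution $\mu$ on $U$. Let $p_j:=\mu(Y_j)$ and $D_j:=E[\dist(\pi_j(u),\pi_j(v))]$. The points $\pi_j(u)$ and $\pi_j(v)$ are independent and identically distributed in $Y_j$, so $D_j\le M(Y_j)\le\beta_j$. For $j\ge1$ they coincide unless $u$ or $v$ lies in $Y_j$, so \eqref{eq:M} also gives $D_j\le2p_j\diam(Y_j)\le4p_j\beta_j$. Hence, for $j\ge1$,
\[
D_j\le\beta_j-\max\{0,1-4p_j\}\,\beta_j\le\beta_j-(1-4p_j)\,\beta_0 .
\]
Since $\sum_{j=1}^8(1-4p_j)\ge4$, taking expectations in \eqref{eq:proj} gives $\avg(\mu,\mu)\le\beta_0+\dots+\beta_8$.
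\end{proof}

\end{document}
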